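# Safe Splitting for Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the problem left by Safe Screening for Unbalanced Optimal Transport (UOT) stays connected. We take arbitrary histograms and an arbitrary cost matrix, perturbed by independent noise of scale $\sigma$ and weighted by $\lambda$. For the $\ell_2$-penalty, we prove that the mean size of the tree of the optimal plan containing a random vertex is at most the mean of $(1+\hat r_i/(\lambda\sigma))^2$, where $\hat r_i$ are the optimal marginals. A mass-weighted version holds for the KL-penalty. The inequality contains no dimensional factor, and its exponent and leading constant are sharp. Consequently, screening separates most of the problem into blocks with closed-form solutions before it identifies the support. For the $\ell_2$-penalty with Gumbel noise, we also show that all surviving blocks are small with high probability.

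## 1 INTRODUCTION

Unbalanced optimal transport (UOT) compares histograms of different masses by penalizing the marginals of a transport plan. It can be written as a nonnegative Lasso-type problem [1], which makes *Safe Screening* [2, 3] applicable. Su, Fang and Kasai [4] developed screening rules for the $\ell_2$- and KL-penalties. They measure the potential gain by sparsity, since some optimal $n\times m$ plan has at most $n+m-1$ nonzero entries. They also note that screening changes the structure of the problem, and leave this change unanalyzed.

Other guarantees likewise concern which entries vanish. They include smaller safe balls [5], complexity bounds for active-set identification [6], and safe elimination with finite support identification for OT and UOT [7, 8]. The network simplex method of [9] exploits the fact that the optimal support is a forest. To the best of our knowledge, no earlier result bounds the sizes of its trees.

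We therefore ask: **does screening only make the UOT sparse, or does it split it into small independent problems?**

Two observations suggest that it should not split. In balanced OT, every component of a feasible plan has equal row and column mass, so generic histograms force a connected support. In the UOT, any spanning tree is optimal for some costs: choose positive flows on it, and make exactly its dual constraints tight. Nevertheless, we show that noise in the costs breaks up the UOT, at a scale that we determine. **Table 1** gives an overview. Our contributions are as follows.

- In **Section 3.1**, we bound the mean size of the optimal trees for arbitrary histograms and base costs. No geometry, degree bound or prior pruning is assumed.
- In **Section 3.2**, we prove a matching lower bound. In an i.i.d. $\ell_2$ model with all masses equal to $B$, the mean size is $(B/(\lambda\sigma)+O(1))^2$.
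- In **Section 3.3**, we transfer the splitting to the screened problem and bound its largest block. **Section 3.4** describes how to remove solved blocks exactly.

**Table 1.** Scope of the results. Here $N=n+m$.

| Result | Quantity | Penalty | Costs |
|---|---|---|---|
| Theorem 3 | mean tree size, upper bound | $\ell_2$, KL | any base cost, $\sigma$-smooth noise |
| Theorem 5 | matching lower bound | $\ell_2$, KL with $\epsilon>0$ | i.i.d. |
| Theorem 6 | part left unsolved by screening | $\ell_2$, KL | any base cost, $\sigma$-smooth noise |
| Theorem 7 | largest block, $N^{o(1)}$ | $\ell_2$ | any nonnegative base cost, Gumbel noise |

Several ingredients have precedents. Screening into connected components is known for the graphical Lasso [10]. Stein's formula counts the blocks of isotonic regression [11], and second-order Stein formulas appear in [12]. We differentiate in the costs and use the signs of the resulting Hessian to measure block sizes. Inverting optimality conditions to obtain a density follows [13], and the rooted forests arise as in the matrix-forest theorem [14]. Our count of nearly tight entries is a standard isolation argument [15, 16]. The two-sided deformation in Appendix B.6 is modeled on Pfister's Mermin–Wagner argument [17].

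## 2 PRELIMINARIES

Let $n,m\ge2$ and $N=n+m$. Rows and columns are the *vertices* of a complete bipartite graph, and entries $p=(i,j)$ are its edges. The index matrix $X\in\{0,1\}^{N\times nm}$ has columns $x_p=e_i+e_j$. The number of vertices of a tree $T$ is $|T|$. Isolated vertices count as trees.

### 2.1 Unbalanced Optimal Transport

Given concatenated histograms $y\in(0,\infty)^N$, real costs $c$ and $\lambda>0$, the UOT is

$$\min_{t\ge0}\ \lambda c^Tt+\sum_i\psi_i(r_i),\qquad r=Xt. \tag{1}$$

A plan determines potentials $\theta_i=-\psi_i'(r_i)$ and *weights* $w_i=1/\psi_i''(r_i)$, listed in **Table 2**. The ordinary KL-penalty is the case $\epsilon=0$.

**Table 2.** Penalties, potentials and weights.

| Penalty | $\psi_i(r)$ | $\theta_i$ | $w_i$ |
|---|---|---|---|
| $\ell_2$ | $\frac12(r-y_i)^2$ | $y_i-r_i$ | $1$ |
| KL, $\epsilon\ge0$ | $(r+\epsilon)\ln\frac{r+\epsilon}{y_i}-(r+\epsilon)+y_i$ | $\ln\frac{y_i}{r_i+\epsilon}$ | $r_i+\epsilon$ |

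### 2.2 Duality and Screening

The *slack* of an entry is $\delta_p=\lambda c_p-x_p^T\theta$. A plan is optimal exactly when $\delta_p\ge0$ and $t_p\delta_p=0$ for all $p$. Hats denote optimal values. Strict convexity makes $\hat r,\hat\theta,\hat w$ and $\hat\delta$ unique.

A safe rule deletes only entries that vanish at the optimum. The remaining entries form the *surviving graph*, whose components we call *blocks*.

**Definition 1 (Resolution).** A safe rule has *resolution* $\gamma$ if it deletes every entry with $\hat\delta_p>\gamma$.

Since $\|x_p\|_2=\sqrt2$, testing on a safe region contained in a ball of radius $R$ gives resolution $2\sqrt2R$. For the $\ell_2$-penalty, the Gap and Gap-CTP rules of [4] thus have resolution $4\sqrt{\operatorname{Gap}}$, where $\operatorname{Gap}$ is the duality gap.

### 2.3 Random Costs

**Definition 2 (Smooth Costs).** Costs are *$\sigma$-smooth* if they are independent and have densities $f_p$ such that $f_p(z)e^{-z/\sigma}$ is nonincreasing. We write $s=\lambda\sigma$.

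The main example is $c=\bar c+\sigma\eta$, with arbitrary $\bar c$ and independent *standard noise* $\eta_p$. By this we mean a negated standard exponential, a standard Laplace or logistic variable, or a Gumbel variable with $\mathbb P(\eta_p>z)=\exp(-e^z)$.

For independent costs with densities, $\hat t$ is almost surely unique and its support $\hat F$ is a forest (Lemma 8). Sums over $T$ run over its trees, and $w(T)=\sum_{i\in T}\hat w_i$.

## 3 UOT SAFE SPLITTING

We first study the optimal forest and then the surviving graph. All proofs are in Appendix B.

### 3.1 Mean Tree Size

**Theorem 3 (Splitting Inequality).** *Let the costs be $\sigma$-smooth. For the $\ell_2$-penalty, and for the KL-penalty with $s<1$,*

$$\mathbb E\sum_T w(T)^2\ \le\ \mathbb E\sum_i\Big(\frac{\hat r_i}{s}+\hat w_i\Big)^2. \tag{2}$$

The left side depends on connectivity over arbitrary distances. The right side involves only the marginals. To relate them, we count triples of vertices by their median in the tree. The count at a vertex equals a combination of the $1\times1$ and $2\times2$ minors of $-\partial\hat t/\partial c$ within one row or column. These minors can be integrated by parts.

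For the $\ell_2$-penalty, let $\chi=N^{-1}\mathbb E\sum_T|T|^2$. This is the expected size of the tree containing a uniformly chosen vertex.

**Corollary 4.** *(a) For the $\ell_2$-penalty with $\bar c\ge0$ and standard noise,*

$$\chi\le\Big(\frac{\|y\|_2}{s\sqrt N}+\ln m+3\Big)^2.$$

*The term $\ln m$ can be dropped if $\bar c\ge\sigma\ln m$.*

*(b) For the KL-penalty with $\epsilon=0$, $\sigma$-smooth costs and $s<1$, let $\mu(T)$ be the mass transported within $T$. Then*

$$\mathbb E\sum_T\mu(T)^2\le\tfrac14(1+1/s)^2\,\mathbb E\|\hat r\|_2^2.$$

For example, take probability histograms with entries $O(1/N)$ in part (a). Noise of scale $1/N$ already gives $\chi=O(\lambda^{-2}+\ln^2N)$, for every nonnegative base cost.

### 3.2 Sharpness

**Theorem 5 (Matching Lower Bound).** *Let $m=n$ and $c_p=\sigma(\ln n-\xi_p)$, with independent standard exponentials $\xi_p$. Assume $y_i\le B$. Use the $\ell_2$-penalty, or the KL-penalty with $\epsilon>0$ and $s<1/2$. As $n\to\infty$ with $s,B,\epsilon$ fixed,*

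$$\mathbb E\sum_Tw(T)^2\ \ge\ \mathbb E\sum_i\Big(\frac{\hat r_i}{s}-\hat w_i\Big)^2-o(n).$$

*In particular, for the $\ell_2$-penalty with all $y_i=B\ge2s$,*

$$(B/s-3/2)^2-o(1)\ \le\ \chi\ \le\ (B/s+3)^2.$$

Thus neither the exponent nor the coefficient of $\hat r_i/s$ in (2) can be improved. In this model the mean tree size stays bounded in $n$ at every $\lambda>0$. It grows as $\lambda^{-2}$ on approaching balanced OT.

### 3.3 Splitting of the Screened Problem

A tree of $\hat F$ is *resolved* if no other surviving entry touches it. It is then a block, and Section 3.4 solves it in closed form. In the next two theorems, the safe rule may depend on the costs in any way.

**Theorem 6 (Unresolved Weight).** *Under the assumptions of Theorem 3, let $\mathcal M$ be the right side of (2). For any fixed $\gamma>0$ and any safe rule of resolution $\gamma$,*

$$\mathbb E\sum_{T\text{ unresolved}}w(T)\le\sqrt{2N(e^{\gamma/s}-1)\,\mathcal M}.$$

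For the $\ell_2$-penalty and $\gamma\le s$, the expected fraction of unresolved vertices is at most $2\sqrt{\gamma\mathcal M/(sN)}$. In the equal-mass example of Theorem 5, a duality gap independent of $n$ therefore suffices to solve 99% of the rows and columns exactly, in expectation. In the same example, the expected number of inactive entries with slack at most $\gamma$ falls below one only for $\gamma=O(1/n)$ (Appendix B.5).

**Theorem 7 (Largest Block).** *There is an absolute constant $C$ with the following property. Use the $\ell_2$-penalty, any $\bar c\ge0$ and Gumbel noise, and set*

$$S=\exp\!\Big(C\ln^2\big(2+\ln N+\|y\|_\infty/s\big)\Big).$$

*With probability at least $1-1/N$, every safe rule of resolution $\gamma\le s/S$ leaves only blocks with at most $S$ vertices.*

If $\|y\|_\infty/s$ is polylogarithmic in $N$, then $S=\exp(O((\ln\ln N)^2))=N^{o(1)}$. The Gap rule achieves this splitting once $\operatorname{Gap}\le s^2/(16S^2)$.

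### 3.4 Algorithm and Computational Cost

**Solving a tree block.** Let $\zeta_i=1$ on rows and $\zeta_i=-1$ on columns. On a tree, the equations $x_p^T\theta=\lambda c_p$ determine $\theta$ up to a shift $z\zeta$. Table 2 then gives $r$ as a function of $z$. The balance equation $\sum_i\zeta_ir_i=0$ is linear in $z$ for $\ell_2$ and quadratic in $e^z$ for KL. Removing leaves successively recovers $t$ from $r$. Such tree computations are standard; see [9].

> **Algorithm 1: UOT with Safe Splitting.** Repeat until no entry remains or the desired accuracy is reached.
>
> 1. Advance any optimizer on each remaining block.
> 2. Apply a safe rule and recompute the blocks.
> 3. On each block that is a tree, compute the candidate above.
> 4. If the candidate is nonnegative, store it and remove the block.

**Correctness and cost.** The screened objective is a sum over blocks. An accepted candidate satisfies the optimality conditions of its block, so it is part of an optimal solution of (1). This holds for all costs, random or not. Every resolved tree is accepted. Computing the blocks and performing Steps 3–4 takes time linear in the size of the surviving graph.

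## 4 CONCLUSION

With noisy costs, Safe Screening splits the UOT into independent problems. An explicit inequality, sharp to leading order, bounds the mean size of the optimal trees by the marginals. Screening can therefore remove nonzero variables as well as zero ones, by certifying their exact values one block at a time.

## A Notations

We absorb $\lambda$ into $c$, so that the noise scale is $s$. We write $W=\operatorname{Diag}(w)$ and $Q(A)=(\operatorname{tr}A)^2-\operatorname{tr}(A^2)$. The vector $\zeta$ equals $1$ on one side of the bipartition and $-1$ on the other; we choose the positive side as convenient.

For a forest $F$, the matrix $X_F$ has full column rank. Its range consists of the vectors $r$ with $\sum_{k\in T}\zeta_kr_k=0$ on each tree $T$.

## B PROOFS

### B.1 The optimal forest

An instance is *nondegenerate* if its entries of zero slack form a forest and all carry positive flow.

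**Lemma 8.** *For independent costs with densities, the instance is almost surely nondegenerate, and $\hat t$ is unique. For each $p$ there is a threshold $\tau_p$, depending only on the other costs, such that almost surely $\hat t_p>0$ if and only if $c_p<\tau_p$, and $\hat\delta_p=(c_p-\tau_p)_+$.*

*Proof.* A cycle of zero slacks forces an alternating sum of costs to vanish, which has probability zero. Hence $\hat r$ determines $\hat t$.

Let $\tau_p$ be the optimal value of $x_p^T\theta$ in the problem with entry $p$ removed. If $c_p\ge\tau_p$, the solution of that problem satisfies all optimality conditions of (1). Conversely, if $\hat t_p=0$, then $\hat t$ solves that problem, so $\hat\delta_p=c_p-\tau_p\ge0$. Finally, $c_p\ne\tau_p$ almost surely. ∎

Near a nondegenerate instance, the implicit function theorem shows that the support is constant and

$$J:=-\partial\hat t/\partial c=(X_{\hat F}^T\hat W^{-1}X_{\hat F})^{-1},$$

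extended by zeros outside $\hat F$. Let $A_i$ be the principal submatrix of $J$ on the entries incident to $i$.

**Lemma 9 (Median Identity).** *At a nondegenerate instance, $A_i\mathbf 1\le\hat w_i\mathbf 1$ entrywise, and every tree satisfies*

$$w(T)^2=\sum_{i\in T}\big[\hat w_i^2+2\hat w_i\operatorname{tr}A_i+Q(A_i)\big]. \tag{3}$$

*Proof.* We omit hats. Fix $i\in T$ and take $\zeta_i=1$. For a tree edge $p$ at $i$, let $b_p$ be the weight of the branch beyond $p$. For other entries at $i$, put $b_p=0$.

For a tree edge $p=(i,j)$, set $v=Je_p$ and $\varphi_k=\zeta_k(Xv)_k/w_k$. By the definition of $J$, we have $\varphi_i-\varphi_j=1$, and $\varphi$ is constant across all other tree edges. Also $\sum_{k\in T}w_k\varphi_k=0$. Hence $\varphi=b_p/w(T)-1$ beyond $p$, and $\varphi=b_p/w(T)$ on the rest of $T$.

Summing $w_k\varphi_k$ over the branch beyond a tree edge $q$ at $i$ gives $-v_q$. Therefore

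$$A_i=\operatorname{Diag}(b)-bb^T/w(T).$$

In particular, $(A_i\mathbf 1)_p=b_pw_i/w(T)\le w_i$.

Let $\Sigma_l$ be the $l$-th elementary symmetric polynomial of $b$. Then

$$w(T)=w_i+\Sigma_1,\qquad \operatorname{tr}A_i=\frac{w_i\Sigma_1+2\Sigma_2}{w(T)},\qquad Q(A_i)=\frac{2w_i\Sigma_2+6\Sigma_3}{w(T)}.$$

So $w(T)$ times the summand in (3) equals

$$w_i^3+3w_i^2\Sigma_1+6w_i\Sigma_2+6\Sigma_3.$$

This is the sum of $w_jw_kw_l$ over ordered triples with no two members in the same branch at $i$, that is, over triples with median $i$. Each triple in a tree has exactly one median. Summing over $i$ gives $w(T)^3$. ∎

Let $H_p(z)=-\ln\mathbb P(c_p>z)$ and $h_p=H_p'$. In each tree of $\hat F$, choose a root independently, taking $k$ with probability $\hat w_k/w(T)$. The *depth* of a vertex is its distance to its root.

**Lemma 10 (Law of the Plan).** *Suppose the costs are independent with densities, the penalties are smooth on $[0,\infty)$ with $\psi_k''>0$, and $H_p(x_p^T\theta)$ is finite for all plans. On each rooted forest $F$, the flows $t\in(0,\infty)^F$ have density*

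$$\prod_{k\text{ not a root}}\psi_k''(r_k)\ \prod_{p\in F}h_p(x_p^T\theta)\ \exp\Big(-\sum_{\text{all }p}H_p(x_p^T\theta)\Big). \tag{4}$$

*Given $\hat t$, the costs outside $\hat F$ are independent, each conditioned to exceed $x_p^T\hat\theta$. The same holds if some entries are absent from the problem.*

*Proof.* Up to null sets, the optimum is $t$ with support $F$ exactly when $c_F=X_F^T\theta(t)$ and $c_p>x_p^T\theta(t)$ outside $F$. This proves the conditional statement.

The map $t\mapsto X_F^T\theta(t)$ is the negative gradient of a strictly convex function, so it is injective. Its absolute Jacobian is $\det(X_F^TW^{-1}X_F)$. A maximal minor of $X_F$ equals $\pm1$ if it omits exactly one vertex of each tree, and vanishes otherwise. By Cauchy–Binet, the Jacobian is $\prod_Tw(T)/\prod_kw_k$. Changing variables and multiplying by the root probabilities gives (4). ∎

### B.2 Proof of Theorem 3

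The map $c\mapsto\hat t$ jumps when a cycle becomes tight. We therefore integrate by parts in a smoothed problem.

**Step 1: the noise.** Write $f_p(z)e^{-z/s}=\nu_p((z,\infty))$ almost everywhere, for a measure $\nu_p$. This exhibits $f_p$ as a mixture of the densities $s^{-1}e^{(z-\bar c_p)/s}\mathbf 1_{z<\bar c_p}$. By conditioning, we may assume $c=\bar c-s\xi$ with fixed $\bar c$ and independent standard exponentials $\xi_p$.

Let $g$ be a $C^1$ vector field in some of the cost coordinates, with $g\ge0$ entrywise and $-\operatorname{div}g\ge0$. Then

$$\mathbb E[-\operatorname{div}g]\le s^{-1}\mathbb E[\mathbf 1^Tg]. \tag{5}$$

To see this, assume the right side is finite and integrate by parts with a smooth cutoff at radius $R$. The boundary terms at $c_p=\bar c_p$ are nonpositive. The derivative of the cutoff contributes $O(1/R)\,\mathbb E[\mathbf 1^Tg]$. Fatou's lemma gives (5).

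**Step 2: smoothing and signs.** Add $\alpha\sum_pt_p(\ln t_p-1)$ to (1), with $\alpha>0$. The minimizer is positive, is smooth in $c$, and satisfies

$$\alpha\ln t_p=x_p^T\theta-c_p,\qquad J^\alpha:=-\frac{\partial t}{\partial c}=(\Gamma^{-1}+X^TW^{-1}X)^{-1}, \tag{6}$$

where $\Gamma=\operatorname{Diag}(t/\alpha)$. Fix $i$ and let $A$ be the submatrix of $J^\alpha$ on the entries at $i$. It is symmetric positive definite. We claim that its off-diagonal entries are nonpositive and that $A\mathbf 1\ge0$.

Take $\zeta_i=1$, $p=(i,j)$, $v=J^\alpha e_p$ and $\varphi_k=\zeta_k(Xv)_k/w_k$. For $q=(k,l)$ with $\zeta_k=1$, equation (6) gives

$$v_q=\Gamma_{qq}(\mathbf 1_{q=p}-\varphi_k+\varphi_l).$$

Summing at each vertex yields $(W+\Delta)\varphi=\Gamma_{pp}(e_i-e_j)$, where $\Delta$ is the graph Laplacian with conductances $\Gamma$.

Since $\varphi\ne0$ and $\sum_kw_k\varphi_k=0$, the maximum of $\varphi$ is positive. At a maximizer, $(W+\Delta)\varphi$ is positive, so the maximizer is $i$. Thus $v_q\le0$ for the other entries $q$ at $i$, and $\sum_{q\ni i}v_q=w_i\varphi_i>0$. This proves the claim.

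**Step 3: three vector fields.** In this step, $t$ denotes the vector of flows at $i$, and divergences are taken in the costs at $i$. Consider

$$g_1=\big((\operatorname{tr}A)I-A\big)t,\qquad g_2=r_it,\qquad g_3=w_it.$$

All three are nonnegative by Step 2. The columns of $(\operatorname{tr}A)I-A$ are divergence-free, because mixed derivatives of $t$ commute. Therefore

$$-\operatorname{div}g_1=Q(A),\qquad -\operatorname{div}g_2=r_i\operatorname{tr}A+t^TA\mathbf 1,\qquad -\operatorname{div}g_3=w_i\operatorname{tr}A+w_i'\,t^TA\mathbf 1,$$

where $w_i'=dw_i/dr_i\in\{0,1\}$. These quantities are nonnegative. Moreover,

$$\mathbf 1^Tg_1=r_i\operatorname{tr}A-t^TA\mathbf 1\le-\operatorname{div}g_2.$$

Applying (5) to $g_1$ and then to $g_2$ gives $\mathbb E\,Q(A)\le s^{-2}\mathbb E\,r_i^2$. Applying it to $g_3$ gives $\mathbb E[w_i\operatorname{tr}A]\le s^{-1}\mathbb E[w_ir_i]$. Hence

$$\mathbb E\big[w_i^2+2w_i\operatorname{tr}A+Q(A)\big]\le\mathbb E(w_i+r_i/s)^2. \tag{7}$$

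**Step 4: the limit $\alpha\to0$.** If $t_p\ge1$ for $p=(k,l)$, then (6) implies $\psi_k'(t_p)+\psi_l'(t_p)\le-c_p$. Thus

$$t_p\le\max\{1,(y_k+y_l-c_p)/2\}\quad(\ell_2),\qquad t_p^2\le\max\{1,y_ky_le^{-c_p}\}\quad(\text{KL}).$$

These bounds on $t_p$ do not depend on $\alpha$. They are square integrable, using $s<1$ for KL.

At a nondegenerate instance, every limit point of the smoothed minimizers solves (1), so $t\to\hat t$. Also $w\to\hat w>0$ and $\theta\to\hat\theta$. For KL with $\epsilon=0$, positivity follows from $\psi_k'(0)=-\infty$.

On $\hat F$ we have $\alpha/t_p\to0$. Outside $\hat F$, equation (6) and $\hat\delta_p>0$ give $\alpha/t_p\to\infty$. Block inversion in (6) now shows that $J^\alpha\to J$.

Apply Fatou's lemma to the left side of (7) and dominated convergence to the right side. Summing over $i$ and using (3) proves (2). ∎

### B.3 Proof of Corollary 4

For (a), put $\beta_i=\max_j(-c_{ij})_+$ on rows and $\beta_j=0$ on columns. Complementarity gives

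$$\|\hat r\|_2^2=y^T\hat r-c^T\hat t\le(y+\beta)^T\hat r,$$

so $\|\hat r\|_2\le\|y+\beta\|_2$. Each standard noise satisfies $\mathbb P(\eta_p<-z)\le e^{-z}$. Hence $\mathbb P(\beta_i>s(\ln m+z))\le e^{-z}$ for $z\ge0$, and $(\mathbb E\beta_i^2)^{1/2}\le s(\ln m+\sqrt2)$. The stronger assumption on $\bar c$ removes $\ln m$ from these estimates. Minkowski's inequality in (2) gives (a).

For (b), use $\hat w_i=\hat r_i$ and $w(T)=2\mu(T)$. ∎

### B.4 Proof of Theorem 5

We show that in this model cycles contribute negligibly to the integrations by parts. Implicit constants may depend on $s,B,\epsilon$.

Every plan satisfies $\theta_k\le\Theta$, where $\Theta=B$ for $\ell_2$ and $\Theta=\ln(B/\epsilon)$ for KL. For large $n$, the cost density on $(-\infty,2\Theta]$ is $f(z)=e^{z/s}/(ns)$. The hazard $h$ is increasing there, and $H(2\Theta)\le d/n$ with $d=2e^{2\Theta/s}$.

Fix a vertex $i$ and a set $I$ of one or two entries at $i$. For $z\in(0,\infty)^I$, the *pinned problem* fixes $t_I=z$ and omits the costs of $I$. It is a UOT on the other entries with penalties $\psi_k(\,\cdot+(X_Iz)_k)$. Call $z$ *good* if this problem is nondegenerate and the $|I|+1$ endpoints of $I$ lie in different trees.

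**Step 1: each $z$ is good with probability $1-o(1)$, uniformly.** Apply Lemma 10 to the pinned problem. Take a rooted forest with a root $k$. Attach $k$ to a vertex $j$ of another tree with flow $u$, so that $k$ ceases to be a root.

This lowers only $\theta_k$ and $\theta_j$. No existing factor $h$ or $\psi''$ in (4) increases, and the sum in the exponent decreases by at most $2d$. The density is therefore multiplied by at most

$$e^{2d}\,\psi_k''(r_k+u)\,h\big(\Theta-\psi_k'(r_k+u)\big).$$

The integral over $u>0$ is at most $e^{2d}H(2\Theta)$. Summing over $j$ gives at most $\kappa=de^{2d}$.

A rooted forest in which a given vertex has depth greater than $a$ arises by this operation from one in which its depth equals $a$, with $k$ its root. Hence

$$\mathbb P(\text{depth}>a)\le\kappa\,\mathbb P(\text{depth}=a),\qquad\text{so}\qquad \mathbb P(\text{depth}\ge a)\le\Big(\frac{\kappa}{1+\kappa}\Big)^a.$$

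Two vertices of depth less than $a$ in the same tree are joined by a path of length less than $2a$. All costs on this path are at most $2\Theta$. So two given vertices share a tree with probability at most

$$2\Big(\frac{\kappa}{1+\kappa}\Big)^a+\frac1n\sum_{l<2a}d^l.$$

Letting $n\to\infty$ and then $a\to\infty$ proves the claim.

**Step 2: change of variables.** Let $U(z)$ be the value of the pinned problem. It is convex by partial minimization. It is also an infimum of functions of $z$ with uniformly bounded Hessians, because $\psi''$ is bounded. Thus $U$ has a Lipschitz gradient, its Hessian $G$ is uniformly bounded, and $-\nabla U(z)=X_I^T\theta(z)$.

Define

$$\phi(z)=\prod_{p\in I}f(-\partial_pU(z)),\qquad\langle g\rangle=\mathbb E\int g(z)\phi(z)\,dz.$$

Table 2, together with $s<1/2$ for KL, gives

$$\nabla\phi=-s^{-1}\phi\,G\mathbf 1,\qquad \phi(z)=O\Big(n^{-|I|}\prod_{p\in I}(1+z_p)^{-4}\Big). \tag{8}$$

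Fix the costs outside $I$. The map $z\mapsto c_I=-\nabla U(z)$ is a bijection from the good set onto the costs for which (1) is nondegenerate and $I\subset\hat F$. Its inverse is $\hat t_I$, so $G=J_{II}^{-1}$ on the good set. Consequently,

$$\big\langle g\,\det G\,\mathbf 1_{\rm good}\big\rangle=\mathbb E\big[g(\hat t_I)\mathbf 1_{I\subset\hat F}\big]. \tag{9}$$

By Step 1 and (8), the remaining values of $z$ contribute $o(n^{-|I|})$ to each bracket below.

**Step 3: integration by parts.** For $I=\{p\}$, integrating $(z^2\phi)'$ gives $2s\langle z\rangle=\langle z^2G\rangle$. By (9),

$$2s\,\mathbb E[\hat t_pJ_{pp}]=\mathbb E\,\hat t_p^2+o(n^{-1}). \tag{10}$$

For $I=\{p,q\}$, integrating $\operatorname{div}(\phi z)$ gives

$$2s\langle1\rangle=\langle z^TG\mathbf 1\rangle.$$

The bounded field $\operatorname{adj}(G)\mathbf 1$ is weakly divergence-free. Test it against $z_pz_q\phi$, which vanishes on the boundary and lies in $W^{1,1}$ by (8). This gives

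$$\frac2s\langle z_pz_q\det G\rangle=\langle z^TG\mathbf 1\rangle-2\langle(z_p+z_q)G_{pq}\rangle.$$

Combine the last two identities. Using (9) and $G_{pq}/\det G=-J_{pq}$ on the good set, we obtain

$$\mathbb E\det J_{II}=s^{-2}\mathbb E[\hat t_p\hat t_q]-s^{-1}\mathbb E[(\hat t_p+\hat t_q)J_{pq}]+o(n^{-2}).$$

Sum over ordered pairs of distinct entries at $i$, and use (10) to supply the diagonal terms. The result is

$$\mathbb E\,Q(A_i)=s^{-2}\mathbb E\,\hat r_i^2-\frac2s\,\mathbb E\sum_{p\ni i}\hat t_p(A_i\mathbf 1)_p+o(1),$$

uniformly in $i$. By Lemma 9, the last sum is at most $\hat r_i\hat w_i$. Inserting this in (3) and dropping $2\hat w_i\operatorname{tr}A_i\ge0$ proves the first assertion.

**Step 4: equal masses.** Match the rows one at a time to their cheapest unused columns. The maximum of $k$ standard exponentials has mean at least $\ln k$. So this matching has expected cost at most $s\sum_{k\le n}\ln(n/k)\le sn$.

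Dual feasibility gives $\mathbb E\sum_i\hat\theta_i\le sn$, and hence $N^{-1}\mathbb E\sum_i\hat r_i\ge B-s/2$. Jensen's inequality gives the lower bound on $\chi$. Corollary 4(a) gives the upper bound. ∎

### B.5 Proof of Theorem 6

Let $Z$ count the entries with $0<\hat\delta_p\le\gamma$. Smoothness implies $\mathbb P(c_p\le z+\gamma)\le e^{\gamma/s}\mathbb P(c_p\le z)$. Conditioning on $\tau_p$ in Lemma 8 gives

$$\mathbb EZ\le(e^{\gamma/s}-1)\,\mathbb E\|\hat t\|_0\le(e^{\gamma/s}-1)N, \tag{11}$$

where $\|\hat t\|_0$ is the support size. Each unresolved tree touches one of these entries, so there are at most $2Z$ such trees. Their total weight is at most $(2Z\sum_Tw(T)^2)^{1/2}$. Cauchy–Schwarz and (2) finish the proof. ∎

In the equal-mass example, the first inequality in (11) is an equality for $\gamma\le s$ and large $n$, because $\tau_p\le2B$. There $\mathbb E\|\hat t\|_1=\Omega(n)$ by Appendix B.4, and $\mathbb E\|\hat t\|_2^2=O(n)$ by Appendix B.3. Cauchy–Schwarz gives $\mathbb E\|\hat t\|_0=\Omega(n)$. Thus $\mathbb EZ$ has order $n\gamma$, as stated in Section 3.3.

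### B.6 Proof of Theorem 7

Dividing $y,t,c$ by $s$, we may assume $s=1$. Put

$$R=2\|y\|_\infty+8\ln N,\qquad K=\lceil64R\rceil,\qquad L=K^5.$$

Then $K>700$. We assume $K\le N$, since otherwise $S\ge N$ for large enough $C$.

For a plan $t$, abbreviate $H_p=\exp(x_p^T\theta-\bar c_p)$ and $\Lambda_i=\sum_{p\ni i}H_p$. For Gumbel noise, the rooted density (4) is

$$\pi_F(t)=\prod_{p\in F}H_p\ \exp\Big(-\sum_pH_p\Big).$$

The unrooted density is $\pi_F\prod_T|T|$. Let $\mathcal G_M$ be the set of plans with $r_i\le M$ and $\Lambda_i\le M$ for all $i$.

**Step 1: regularity.** *With probability at least $1-N^{-5}$, we have $\hat t\in\mathcal G_K$ and all degrees in $\hat F$ are at most $K$.*

Except with probability $N^{-6}$, all costs are at least $-8\ln N$. An active entry satisfies $\hat r_i+\hat r_j=y_i+y_j-c_{ij}$, so all marginals are then at most $R$.

We need a comparison inequality. Optimal pairs $(t,\theta)$ and $(t',\theta')$ for the same costs and real vectors $y,y'$ satisfy

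$$\sum_k\big(\zeta_k(\theta_k-\theta_k')\big)_+\le\sum_k\big(\zeta_k(y_k-y_k')\big)_+. \tag{12}$$

Indeed, let $D=\{k:\zeta_k(\theta_k-\theta_k')>0\}$. Writing edges as $p=(k,l)$ with $\zeta_k=1$, the left side equals

$$\sum_{k\in D}\zeta_k(y_k-y_k')-\sum_p(t_p-t_p')(\mathbf 1_{k\in D}-\mathbf 1_{l\in D}).$$

If $k\in D$ and $l\notin D$, then $x_p^T\theta>x_p^T\theta'$, so $t_p'=0$. In the opposite case $t_p=0$. Every term of the last sum is therefore nonnegative, which proves (12).

Now let $\theta'$ be optimal for the problem with vertex $i$ deleted. The restriction of $\hat t$ solves that problem with each $y_j$ lowered by $\hat t_{ij}$. Applying (12) with both signs gives, on the side opposite to $i$,

$$\hat\theta_j\le\theta_j',\qquad\sum_j(\theta_j'-\hat\theta_j)\le\hat r_i.$$

Set $Y(z)=\#\{j:c_{ij}-\theta_j'\le z\}$. The first inequality gives $\deg(i)\le Y(\hat\theta_i)$. The second, together with dual feasibility, gives $Y(\hat\theta_i-1)\le\hat r_i$.

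Given $\theta'$, the variable $Y(z)$ is a sum of independent indicators. Choose $z_0$ so that its conditional mean is $8R$. If no such $z_0$ exists, then $\deg(i)\le8R$. Otherwise the mean of $Y(z_0+1)$ is at most $8eR<22R$. Chernoff bounds give $Y(z_0)>R$ and $Y(z_0+1)\le44R$, except with probability $2e^{-R}$. When $\hat r_i\le R$, these imply $\hat\theta_i<z_0+1$ and $\deg(i)\le44R$.

Finally, raise all base costs at $i$ by $\ln2$. This multiplies the density by $2^{-\deg(i)}e^{\Lambda_i/2}$, so that factor has expectation one. By Markov's inequality, $\Lambda_i\le2R+(2\ln2)\deg(i)$ except with probability $e^{-R}$. This bound is at most $K$ when $\deg(i)\le44R$. Since $e^{-R}\le N^{-8}$, a union bound completes the step.

**Step 2: a cutting inequality.** *If $F$ has degrees at most $K$ and $U\subset F$ is a subtree with at least $L$ vertices, then*

$$\int_{\mathcal G_K}\pi_F\ \le\ 9K\sum_{p\in U}\int_{\mathcal G_{2K}}H_p\,\pi_{F-p}. \tag{13}$$

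Each integral is over the positive flows on the indicated forest.

Take the edge $p_0$ joining a centroid of $U$ to its largest branch. It splits $U$ into parts $U_1,U_2$, each with at least $(L-1)/K$ vertices. Let $g$ be supported on the edges of $U$ and satisfy

$$\zeta_k(Xg)_k=1/|U_1|\ \text{ on }U_1,\qquad\zeta_k(Xg)_k=-1/|U_2|\ \text{ on }U_2.$$

This is a unit flow on a tree, so $|g_p|\le1$ for all $p$. After a change of sign if needed, $g_{p_0}=1$. Also $\|Xg\|_1=2$ and $\|Xg\|_\infty\le2K^{-4}$.

For $t\in\mathcal G_K$, consider the chord $\{t+zg:z\in\mathbb R\}\cap\mathbb R_+^F$. A flow is at most the marginal at either endpoint, so on this chord

$$0\le t_{p_0}+z\le K+2K^{-4}|z|.$$

Hence $-K\le z\le2K$. Marginals and potentials change by at most $4K^{-3}$, so the chord lies in $\mathcal G_{2K}$. Along it,

$$\big|\partial_z^2\ln\pi_F\big|=\sum_pH_p(x_p^TXg)^2\le2\sum_k\Lambda_k(Xg)_k^2\le16K^{-3}.$$

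Thus $\ln\pi_F$ exceeds its larger endpoint value by at most $(3K)^2\cdot16K^{-3}/8\le1$. The integral of $\pi_F$ in $z$ is consequently at most $9K$ times the sum of its endpoint values.

Each endpoint lies on a face $t_p=0$ with $p\in U$ and $g_p\ne0$. On that face $\pi_F=H_p\pi_{F-p}$. Parametrizing the parallel chords by this face has Jacobian $|g_p|\le1$. Integrating over the chords proves (13).

**Step 3: the diameter.** Fix $i$ and let $u_a=\mathbb P(\operatorname{depth}(i)\ge aL)$. For a rooted forest with $\operatorname{depth}(i)\ge(a+1)L$, consider the path from $i$ to its root. Apply (13) to the part between distances $aL$ and $(a+1)L$ from $i$.

After deleting $p$, make its endpoint nearer to $i$ a root. The new depth of $i$ lies in $[aL,(a+1)L)$. The original rooted forest is determined by the new one and by $p$, which is incident to the new root of $i$. On $\mathcal G_{2K}$, the factors $H_p$ of these entries sum to at most $2K$. Step 1 therefore gives

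$$u_{a+1}\le N^{-5}+18K^2(u_a-u_{a+1}).$$

It follows that $u_a\le e^{-a/(19K^2)}+N^{-5}$. Take $a=K^4$ and sum over $i$. Except with probability $2N^{-4}$, every tree has diameter at most $2K^9$.

**Step 4: doubling a ball.** Fix an integer $1\le\ell\le2K^9$ and a number $V\ge1$. Let $\mathcal D$ be the class of forests with degrees at most $K$ in which every ball of radius $\ell$ has at most $V$ vertices. This class is closed under edge deletion.

Fix $i$ and orient its tree away from $i$. Call a vertex *heavy* if it has at least $M=72K^2V$ descendants, counting itself. The heavy vertices within distance $\ell$ of $i$ form a subtree, possibly empty. Let $\nu(F)$ be its size. Put

$$b=KL+\ell,\qquad v_a=\mathbb P\big(\hat F\in\mathcal D,\ \nu(\hat F)>ab\big).$$

Suppose $F\in\mathcal D$ and $\nu(F)>(a+1)b$. Within the heavy subtree, choose a lowest vertex with at least $L$ descendants in that subtree. Let $U$ consist of these descendants, so that $L\le|U|\le KL$.

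Deleting an edge $p$ of $U$ removes from the count only vertices of $U$ and at most $\ell$ ancestors. Hence $\nu(F-p)>ab$. Both new trees have at least $M$ vertices, because the lower endpoint of $p$ was heavy and $i$ remains heavy. Therefore

$$\prod_{T\subset F}|T|\le\frac2M\prod_{T\subset F-p}|T|.$$

In $F-p$, the deleted entry has an endpoint within distance $\ell$ of $i$. On $\mathcal G_{2K}$, the factors $H_p$ of all such entries sum to at most $2KV$. Multiply (13) by $\prod_T|T|$ and sum over $F$. Using Step 1, we get

$$v_{a+1}\le N^{-5}+\frac2M\cdot9K\cdot2KV\,v_a=N^{-5}+\frac{v_a}2.$$

Hence $v_K\le3N^{-5}$.

Now suppose $F\in\mathcal D$ and $\nu=\nu(F)\le Kb\le3K^{10}$. Consider a vertex within distance $2\ell$ of $i$. Either it lies within distance $\ell$ of a counted heavy vertex, or it descends from a non-heavy vertex that is $i$ or a child of a counted vertex. So the ball of radius $2\ell$ around $i$ has at most

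$$\nu V+(\nu K+1)M\le K^{14}V$$

vertices. Summing over $i$, the probability that $\hat F\in\mathcal D$ and some ball of radius $2\ell$ exceeds this size is at most $3N^{-4}$.

Start from $\ell=1$ and $V=K+1$, and double $\lceil\log_2(2K^9)\rceil$ times. By Steps 1 and 3, with probability at least $1-N^{-2}$ we have $\hat t\in\mathcal G_K$ and

$$\max_T|T|\le S_0:=(K+1)K^{14\lceil\log_2(2K^9)\rceil}=\exp(O(\ln^2K)).$$

**Step 5: adding nearly tight entries.** Condition on such a plan, and set $\gamma_0=1/(8KS_0)$. By Lemma 10, entries outside $\hat F$ have slack at most $\gamma_0$ independently, with probabilities

$$1-\exp\big(-(e^{\gamma_0}-1)H_p\big)\le2\gamma_0H_p.$$

Over the entries touching any one tree, these probabilities sum to at most $1/4$.

Add these entries to $\hat F$, and explore a component one tree at a time. If it contains more than $K$ trees, the first $K$ steps discover at least $K$ added entries. Let $Z'$ be the number discovered in those steps. Then $\mathbb E\,2^{Z'}\le e^{K/4}$, so this event has probability at most $2^{-K}e^{K/4}\le N^{-5}$.

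A union bound shows that all components have at most $KS_0$ vertices, with total failure probability at most $1/N$. Every surviving graph of resolution at most $\gamma_0$ is a subgraph of this graph. Choosing $C$ so that $S\ge8KS_0$ completes the proof. ∎

## C Discussion and Limitations

**Largest block.** Theorem 5 shows that the bound on the mean tree size is sharp. We do not know whether Theorem 7 is sharp. In particular, we have not obtained a bound polynomial in $\ln N+\|y\|_\infty/s$, nor a KL version of that theorem.

**Noise model.** The size bounds concern the perturbed instance and require independent costs. They do not cover the dependent costs obtained by perturbing point locations. Gaussian noise also falls outside Definition 2.

**Computation.** The results say what can be solved at a given resolution. They do not bound the time an optimizer needs to reach that resolution, and we report no numerical experiments.
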